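\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcounter{prfcounter}
\newenvironment{Prf}[1]{\par\bigskip\noindent\refstepcounter{prfcounter}\label{prf:#1}%
\textbf{Proof \theprfcounter\ for Corollary~\ref{#1}.}}{\hfill\qed\par\bigskip}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\tX}{\widetilde{X}}

\title{Information Diagrams from a Product Expansion:\\ a Short Proof of the Generalized Hu Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu's theorem represents entropy, mutual information, and their higher analogs as measures of regions in a Venn diagram.
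Lang, Baudot, Quax, and Forr\'e extended it to any function that obeys the chain rule for an additive action of a finitely generated, commutative, idempotent monoid on an abelian group.
We give a short proof of their theorem under the same assumptions, including the formula for the atoms and the converse.
A single application of the chain rule writes every conditional interaction term as a product of commuting projections applied to the total information.
Multiplying by $\prod_i \big((1 - X_i) + X_i\big) = 1$, where the $X_i$ are the generators, splits this product into the atoms of the corresponding region.
The argument treats all degrees at once and invokes no inversion formula.
\end{abstract}

\tableofcontents

\section{Introduction}

In an information diagram, each random variable is drawn as a disk.
Unions of disks stand for joint entropies, intersections for mutual and interaction information, and the removal of a disk for conditioning.
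Hu~\cite{Hu1962} and Yeung~\cite{Yeung1991} justified this picture by showing that all these quantities are values of one signed measure.
Lang, Baudot, Quax, and Forr\'e~\cite{Lang2025} then showed that the same holds for any function $F_1$ with
\[
  F_1(XY) = F_1(X) + X.F_1(Y),
\]
where $X$ and $Y$ range over a commutative, idempotent monoid with generators $X_1, \dots, X_n$, which acts additively on the abelian group of values.
Their \emph{generalized Hu theorem} covers, among other examples, Tsallis entropy, Kullback-Leibler divergence, and, up to error terms, Kolmogorov complexity.

The proof in~\cite{Lang2025}, which is modeled on Yeung's, solves for the measure.
It assigns an alternating sum to each atom, verifies by M\"obius inversion that unions of disks receive the right values, and extends the result first to differences and then, degree by degree, to intersections.

We obtain the measure by \emph{splitting a single element}, the total information $h = F_1(X_1 \cdots X_n)$.
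The chain rule says that $F_1(Y) = (\one - Y).h$, and each further argument $Y'$ of an interaction term contributes one more factor $\one - Y'$.
The operator $\one - X_i$ behaves like the indicator function of the $i$'th disk, and $X_i$ like that of its complement.
So the atom lying in exactly the disks indexed by $I$ should have the measure
\[
  \Bigg( \prod_{i \in I} (\one - X_i) \prod_{j \notin I} X_j \Bigg).h,
\]
and the distributive law shows that this works.

Both ingredients have a history.
The closest work is that of Lang, de Mulatier, Quax, and Forr\'e~\cite{Lang2026}.
They describe functions obeying the chain rule through their value at the top element, and they prove that the measure of a region determines the measure of its subsets.
However, they quote Hu's theorem from~\cite{Lang2025} and derive the latter result from it.
The expansion of the identity by commuting idempotents goes back to Boole~\cite{Boole1854}, and it is the basis of the ``blackening algebra'' of Hammersley and Clifford~\cite{Hammersley1971}.
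Our contribution is the observation that the two ingredients together prove Hu's theorem itself.
We are not aware of an earlier proof along these lines.

Section~\ref{sec:preliminaries} contains the definitions.
Section~\ref{sec:hu} states and proves the theorem and records two known corollaries, whose proofs are in Appendix~\ref{sec:appendix}.
Section~\ref{sec:discussion} compares the argument with earlier work.

\subsection*{Preliminaries and Notation}

Only the notions of a monoid, an abelian group, and a commutative ring are needed, and none of our proofs relies on a cited result.
For $n \geq 0$, let $[n] = \{1, \dots, n\}$, and for $I \subseteq [n]$, let $I^c = [n] \setminus I$.
One set \emph{meets} another if their intersection is nonempty.
Empty sums are $0$ and empty products are $\one$.

\section{Preliminaries on Monoid Actions and Venn Diagrams}\label{sec:preliminaries}

\subsection{Monoids and their Actions}

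Let $M$ be a commutative monoid with neutral element $\one$ that is \emph{idempotent}, i.e., $YY = Y$ for all $Y \in M$.
Suppose that $X_1, \dots, X_n$ generate $M$; there may be further relations among them.
With $X_L \coloneqq \prod_{i \in L} X_i$, we have $X_J X_L = X_{J \cup L}$, and each element of $M$ equals $X_L$ for at least one $L \subseteq [n]$.

An \emph{additive action} of $M$ on an abelian group $G$ is a map $(Y, g) \mapsto Y.g$ with
\[
  \one.g = g, \qquad Y.(Z.g) = (YZ).g, \qquad Y.(g + g') = Y.g + Y.g'.
\]
To abbreviate $g - Y.g$ as $(\one - Y).g$, we use the commutative ring $\Z[M]$ of formal integer combinations of elements of $M$.
It acts on $G$ by $\big(\sum_Y a_Y Y\big).g \coloneqq \sum_Y a_Y (Y.g)$.
Thus $(r + s).g = r.g + s.g$ and $(rs).g = r.(s.g)$ for $r, s \in \Z[M]$.

\subsection{Atoms, Disks, and Measures}

We use the notation of~\cite{Lang2025}.
The Venn diagram $\tX$ is a set with one point $p_I$, called an \emph{atom}, for each nonempty $I \subseteq [n]$.
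Its $i$'th \emph{disk} is $\tX_i \coloneqq \{p_I \mid i \in I\}$, and for $L \subseteq [n]$ we put
\[
  \tX_L \coloneqq \bigcup_{i \in L} \tX_i = \{ p_I \mid I \text{ meets } L \}.
\]
A \emph{$G$-valued measure} on $\tX$ is a map $\mu$ from subsets of $\tX$ to $G$ that is additive on disjoint unions.
Equivalently, $\mu(A) = \sum_{p_I \in A} \mu(p_I)$, where the values $\mu(p_I) \coloneqq \mu(\{p_I\})$ may be chosen freely.

\section{A Short Proof of the Generalized Hu Theorem}\label{sec:hu}

We state the theorem in Section~\ref{sec:formulation} and prove it in full in Section~\ref{sec:construction}.
In Section~\ref{sec:consequences}, we read off one further property of the measure.

\subsection{A Formulation of the Theorem}\label{sec:formulation}

\begin{theorem}[{Generalized Hu Theorem~\cite[Theorem 3.2]{Lang2025}; see Section~\ref{sec:construction}}]\label{thm:hu}
Suppose that a commutative, idempotent monoid $M$ with generators $X_1, \dots, X_n$ acts additively on an abelian group $G$.
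\begin{enumerate}
\item Let $F_q: M^q \to G$, $q \geq 1$, be functions such that, for all arguments in $M$,
\begin{align}
  F_1(XY) &= F_1(X) + X.F_1(Y), \label{eq:chain} \\
  F_q(Y_1; \dots; Y_q) &= F_{q-1}(Y_1; \dots; Y_{q-1}) - Y_q.F_{q-1}(Y_1; \dots; Y_{q-1}) \qquad (q \geq 2). \label{eq:recursion}
\end{align}
Then $\tX$ carries a unique $G$-valued measure $\mu$ with
\begin{equation}\label{eq:hu}
  X_J.F_q(X_{L_1}; \dots; X_{L_q}) = \mu\Bigg( \bigcap_{k=1}^q \tX_{L_k} \setminus \tX_J \Bigg)
  \quad \text{for all } q \geq 1 \text{ and } J, L_1, \dots, L_q \subseteq [n].
\end{equation}
Its values on the atoms are
\begin{equation}\label{eq:atoms}
  \mu(p_I) = \sum_{\substack{I^c \subseteq K \subseteq [n] \\ K \neq \emptyset}} (-1)^{|K| + |I| + 1 - n} F_1(X_K).
\end{equation}
\item If functions $F_q: M^q \to G$, $q \geq 1$, satisfy Equation~\eqref{eq:hu} for some $G$-valued measure $\mu$, then they satisfy Equations~\eqref{eq:chain} and~\eqref{eq:recursion}.
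\end{enumerate}
\end{theorem}

There is also a version in which conditioning is a second argument and no action is given.

\begin{corollary}[{Two-Argument Version~\cite[Corollary 3.3]{Lang2025}; see Proof~\ref{prf:cor:two}}]\label{cor:two}
Let $M$ be as above and $G$ an abelian group.
Let $K_q: M^q \times M \to G$, $q \geq 1$, be functions, write $K_1(X) \coloneqq K_1(X \mid \one)$, and suppose that, for all arguments in $M$,
\begin{align*}
  K_1(XY) &= K_1(X) + K_1(Y \mid X), \\
  K_q(Y_1; \dots; Y_q \mid Z) &= K_{q-1}(Y_1; \dots; Y_{q-1} \mid Z) - K_{q-1}(Y_1; \dots; Y_{q-1} \mid Y_q Z) \qquad (q \geq 2).
\end{align*}
Define the measure $\mu$ by Equation~\eqref{eq:atoms} with $K_1$ in place of $F_1$.
Then
\[
  K_q(X_{L_1}; \dots; X_{L_q} \mid X_J) = \mu\Bigg( \bigcap_{k=1}^q \tX_{L_k} \setminus \tX_J \Bigg)
  \quad \text{for all } q \geq 1 \text{ and } J, L_1, \dots, L_q \subseteq [n].
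\]
\end{corollary}

For $n$ discrete random variables with a fixed joint distribution of finite entropy, take $M$ to be the subsets of $[n]$ under union and $K_1$ to be conditional entropy.
The corollary is then the classical theorem of Hu and Yeung.

\subsection{Construction of the Measure and Proof of the Theorem}\label{sec:construction}

\begin{proof}[Proof of Theorem~\ref{thm:hu}]
\textbf{Part 1.}
For $I \subseteq [n]$ and $A \subseteq \tX$, define
\begin{equation}\label{eq:definition}
  h \coloneqq F_1(X_{[n]}), \qquad
  e_I \coloneqq X_{I^c} \prod_{i \in I} (\one - X_i) \in \Z[M], \qquad
  \mu(A) \coloneqq \sum_{p_I \in A} e_I.h.
\end{equation}
Then $\mu$ is a $G$-valued measure.

\emph{Equation~\eqref{eq:hu}.}
Every $Y \in M$ satisfies $Y X_{[n]} = X_{[n]}$, so the chain rule gives
\begin{equation}\label{eq:top}
  h = F_1(Y) + Y.h, \qquad \text{that is,} \qquad F_1(Y) = (\one - Y).h.
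\end{equation}
Equation~\eqref{eq:recursion} says that appending an argument $Y_q$ applies the factor $\one - Y_q$.
Hence
\begin{equation}\label{eq:product}
  X_J.F_q(X_{L_1}; \dots; X_{L_q}) = r.h, \qquad \text{where } r \coloneqq X_J \prod_{k=1}^q (\one - X_{L_k}).
\end{equation}
Since $X_i(\one - X_i) = 0$ and $X_i X_i = X_i$, the product $X_L e_I$ is $0$ if $I$ meets $L$, and $e_I$ otherwise.
Thus $r e_I = e_I$ if $I$ meets every $L_k$ but not $J$, and $r e_I = 0$ otherwise.
The sets $I$ of the first kind are nonempty, as $q \geq 1$, and they index exactly the atoms of $A \coloneqq \bigcap_k \tX_{L_k} \setminus \tX_J$.
By the distributive law,
\begin{equation}\label{eq:expansion}
  r = r \prod_{i=1}^n \big( (\one - X_i) + X_i \big) = \sum_{I \subseteq [n]} r e_I = \sum_{p_I \in A} e_I.
\end{equation}
Applying both sides to $h$ proves Equation~\eqref{eq:hu}.

\emph{Uniqueness.}
For $I = \{i_1, \dots, i_q\}$, the choice $L_k = \{i_k\}$ and $J = I^c$ gives $A = \{p_I\}$.
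So Equation~\eqref{eq:hu} prescribes the measure of every atom.

\emph{Equation~\eqref{eq:atoms}.}
Let $I \neq \emptyset$.
Multiplying out $e_I$ and using Equation~\eqref{eq:top}, we get
\[
  \mu(p_I) = \sum_{S \subseteq I} (-1)^{|S|} X_{S \cup I^c}.h = \sum_{S \subseteq I} (-1)^{|S|} \big( h - F_1(X_{S \cup I^c}) \big).
\]
The copies of $h$ cancel because $\sum_{S \subseteq I} (-1)^{|S|} = (1-1)^{|I|} = 0$.
What remains is Equation~\eqref{eq:atoms}: for $K = S \cup I^c$ we have $|S| = |K| + |I| - n$, and a term with $K = \emptyset$ vanishes since $F_1(\one) = 0$ by Equation~\eqref{eq:top}.

\textbf{Part 2.}
As in~\cite{Lang2025}, this is just additivity.
Write the arguments as $X = X_J$, $Y = X_L$, and $Y_k = X_{L_k}$, and for $q \geq 2$ put $B \coloneqq \bigcap_{k < q} \tX_{L_k}$.
Term by term, Equation~\eqref{eq:hu} turns the identities
\[
  \mu(\tX_{J \cup L}) = \mu(\tX_J) + \mu(\tX_L \setminus \tX_J), \qquad
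  \mu(B \cap \tX_{L_q}) = \mu(B) - \mu(B \setminus \tX_{L_q})
\]
into Equations~\eqref{eq:chain} and~\eqref{eq:recursion}, respectively.
\end{proof}

\begin{example}
For $n = 2$ and $r = \one - X_1 X_2$, Equation~\eqref{eq:expansion} reads
\[
  \one - X_1 X_2 = X_2(\one - X_1) + (\one - X_1)(\one - X_2) + X_1(\one - X_2).
\]
Applied to $h$, this is the familiar diagram with two disks:
\[
  F_1(X_1 X_2) = X_2.F_1(X_1) + F_2(X_1; X_2) + X_1.F_1(X_2).
\]
\end{example}

\begin{remark}
In~\cite[Theorem 2.8]{Lang2026}, the existence of $\mu$ is stated for elements $X_1, \dots, X_n$ that need not generate $M$.
That form follows by restricting to the submonoid they generate.
\end{remark}

\subsection{A Consequence of the Construction}\label{sec:consequences}

The operators that cut the atoms out of $h$ also cut them out of any region.
This recovers the \emph{subset determination} property of~\cite[Theorem 4.1]{Lang2026}.

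\begin{corollary}[See Proof~\ref{prf:cor:subset}]\label{cor:subset}
In the setting of part 1 of Theorem~\ref{thm:hu}, let $e_I$ be as in Equation~\eqref{eq:definition} and put $e(B) \coloneqq \sum_{p_I \in B} e_I$.
Then
\[
  e(B).\mu(A) = \mu(A \cap B) \qquad \text{for all } A, B \subseteq \tX.
\]
In particular, $\mu(A) = 0$ implies $\mu(B) = 0$ for all $B \subseteq A$.
\end{corollary}

This statement needs the action on $G$.
It is not asserted for the measure of Corollary~\ref{cor:two}.

\section{Discussion}\label{sec:discussion}

\subsection{Major Findings: a Comparison with the Earlier Proof}

The published proof of Equation~\eqref{eq:hu} in~\cite[Appendix C.1]{Lang2025} takes Equation~\eqref{eq:atoms} as the definition of $\mu$ and proceeds in four stages:
\begin{enumerate}
\item It adjoins an auxiliary atom $p_\emptyset$ and applies the M\"obius inversion formula, which reduces the identity $\mu(\tX_L) = F_1(X_L)$ to the case $L = [n]$.
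\item It settles that case by evaluating a double alternating sum.
\item It passes from unions of disks to their differences by the chain rule.
\item It extends the identity to intersections by an induction on $q$.
\end{enumerate}
Equations~\eqref{eq:top} to~\eqref{eq:expansion} replace all four stages.
The main saving is that Equation~\eqref{eq:top} gives the first argument of $F_q$ the same form as the later ones, so that unions, differences, and intersections need no separate treatment.
All that is left of the induction is collecting the factors in Equation~\eqref{eq:product}, and the work of the inversion formula is done by multiplying out one product.
Existence and uniqueness of $\mu$ involve no alternating sum.
Such a sum appears only when we write out $e_I.h$ to obtain Equation~\eqref{eq:atoms}, which therefore does not have to be guessed in advance.

\subsection{The Algebraic and Cohomological Context}

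The elements $e_I$ are Boole's \emph{constituents}~\cite{Boole1854}.
They also appear in Solomon's decomposition of the algebra of a finite semilattice~\cite{Solomon1967}, in the proof of the Hammersley--Clifford theorem~\cite{Hammersley1971}, and in decompositions of multivariate functions by commuting projections~\cite{Kuo2010}.

The treatment of conditioning as an action of a monoid ring comes from information cohomology~\cite{Baudot2015,Vigneaux2020}.
In that subject, Lazovskiy, Kazantsev, and Stasenko~\cite[Section 2]{Lazovskiy2026} use the products $\prod_{i \in I}(\one - X_i)$ to compute cohomology groups.
They also use a model of formal logarithms in which conditioning is multiplication by an indicator function on $\{0,1\}^n$, which is close in spirit to Equation~\eqref{eq:expansion}.

In cohomological terms, the chain rule says that $F_1$ is a cocycle, and Equation~\eqref{eq:top} says that it is a coboundary; compare~\cite[Appendix A]{Lang2026}.
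This is compatible with Shannon entropy being a nontrivial class in~\cite{Baudot2015}.
The cochains there are subject to a locality condition, which the total entropy $h$ in general violates when viewed as a cochain of degree zero.
Hu's theorem imposes no such condition, so we are free to use $h$.

\subsection{Conclusion}

Under the assumptions of the generalized Hu theorem, the Venn diagram is already present in the conditioning operators, before any information function is chosen.
A function obeying the chain rule only supplies the element $h$ to which they are applied.

\appendix

\section{Remaining Proofs for Section~\ref{sec:hu}}\label{sec:appendix}

\begin{Prf}{cor:two}
We use the currying argument of~\cite{Lang2025}.
Let $G'$ be the abelian group of all functions $f: M \to G$.
As $M$ is commutative, $(Y.f)(Z) \coloneqq f(YZ)$ defines an additive action of $M$ on $G'$.
Define $F_q: M^q \to G'$ by
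\[
  \big[F_q(Y_1; \dots; Y_q)\big](Z) \coloneqq K_q(Y_1; \dots; Y_q \mid Z).
\]
The recursion for $K_q$ is then Equation~\eqref{eq:recursion}.
By assumption, $K_1(Y \mid Z) = K_1(YZ) - K_1(Z)$ for all $Y, Z \in M$, and so
\[
  K_1(XY \mid Z) = K_1(XYZ) - K_1(Z) = K_1(X \mid Z) + K_1(Y \mid XZ),
\]
which is Equation~\eqref{eq:chain}.
Theorem~\ref{thm:hu} now gives a $G'$-valued measure satisfying Equations~\eqref{eq:hu} and~\eqref{eq:atoms}.
Evaluating both equations at $Z = \one$ proves the claim.
\end{Prf}

\begin{Prf}{cor:subset}
Each $e_I$ is a product of commuting idempotents, so $e_I e_I = e_I$.
If $I \neq I'$, then some index $i$ lies in exactly one of the two sets, and $e_I e_{I'}$ has the factor $X_i(\one - X_i) = 0$.
Hence $e(B)e(A) = e(A \cap B)$.
Applying this to $h$ and using $\mu(A) = e(A).h$ gives the formula.
For $B \subseteq A$ it reads $\mu(B) = e(B).\mu(A)$, which vanishes if $\mu(A)$ does.
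\end{Prf}

\end{document}
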